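# On Differentiable Merit Functions That Evaluate F Only on the Nonnegative Orthant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual differentiable merit functions for the nonlinear complementarity problem (NCP) evaluate its mapping $F$ outside the nonnegative orthant. The normal map stays in the orthant, but its merit function is not differentiable. We determine how many evaluations of $F$ in the orthant are needed for an unconstrained merit function that is continuously differentiable, has only solutions as stationary points when $F$ is a $P_0$-function, and grows quadratically at R-regular solutions. Auxiliary variables are allowed. The evaluation points must be locally Lipschitz functions of the variables, independent of $F$, and the merit function must have a locally Lipschitz gradient with respect to the sampled values. The answer is three in every dimension $n\ge2$, and two for $n=1$. Our three-point function is half the squared norm of a semismooth map whose B-subdifferential is nonsingular at R-regular solutions. Its level sets are bounded if $F$ is monotone on the orthant and strictly feasible.

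**Keywords:** nonlinear complementarity problem, NCP-function, normal map, merit function, semismooth Newton method

## 1. Introduction

Let $F$ be a continuously differentiable map from an open set containing $\Re^n_+$ into $\Re^n$. The nonlinear complementarity problem (NCP) asks for an $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Sun and Qi [20] studied two ways of writing (1) as a system of equations. The first applies an NCP-function to each pair $(x_i,F_i(x))$. In their numbering, the Fischer-Burmeister function [9] and its penalized version [2] are

$$\phi_2(a,b)=\sqrt{a^2+b^2}-a-b,\qquad \phi_4(a,b)=\phi_2(a,b)-\alpha a_+b_+,\quad\alpha>0 .$$

The merit function built from $\phi_4$ is continuously differentiable. Its stationary points solve (1) if $F$ is a $P_0$-function, and its level sets are bounded if $F$ is monotone and strictly feasible. The associated equations are nonsingular at R-regular solutions [2, 20].

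These results need $F$, with the stated properties, on all of $\Re^n$. Extending $F$ from the orthant does not always help. The Karush-Kuhn-Tucker map

$$F(x)=(x_1x_2-1,\ 1-x_1^2/2)$$

is monotone on $\Re^2_+$ and strictly feasible. Yet every $C^1$ extension has $F_1(1,-t)-F_1(0,-t)=-t+o(t)$ as $t\downarrow0$, and so is not a $P_0$-function.

The second way uses Robinson's normal map $F(z_+)+z-z_+$ [18], which Sun and Qi modified by adding the terms $\alpha(z_i)_+[F_i(z_+)]_+$. Only values on the orthant are needed, but, as they point out, the merit function is no longer differentiable. Their smoothed version is again nonsmooth where a smoothing parameter vanishes. It is natural to ask whether one reformulation can have the advantages of both.

Earlier work avoids this question on the algorithmic side. The methods in [7, 12, 21] keep the constraint $x\ge0$, and the method in [16] keeps the smoothing parameters positive. Smooth parametrizations of the orthant, such as squared variables, remove the constraint but can create new stationary points [5, 13]. We know of no earlier unconstrained reformulation with all the properties below, and of no lower bound for such reformulations.

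We write $v_-=(-v)_+$, $\mathbf 1=(1,\dots,1)^T$, $e_i$ for the unit vectors and $\|\cdot\|$ for the 2-norm. The letter $C$ denotes positive constants that may change from line to line.

The map $F$ is a *$P_0$-function* on $\Re^n_+$ if any two distinct points $x,y\ge0$ have an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. Monotone maps have this property. It implies that $F'(x)$ is a $P_0$-matrix for $x>0$ [15], and hence for $x\ge0$.

At a solution $x^*$ put $\mathcal I=\{i\,|\,x_i^*>0\}$ and $\mathcal K=\{i\,|\,F_i(x^*)>0\}$, and let $\mathcal J$ contain the other indices. With $M=F'(x^*)$, the NCP is *R-regular* at $x^*$ if $M_{\mathcal{II}}$ is nonsingular and $M_{\mathcal{JJ}}-M_{\mathcal{JI}}M_{\mathcal{II}}^{-1}M_{\mathcal{IJ}}$ is a $P$-matrix [6].

*Definition 1.* A *$k$-point reformulation* consists of

- an integer $m$ and locally Lipschitz maps $p^1,\dots,p^k:\Re^m\to\Re^n_+$;
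- a continuous function $\Psi:\Re^m\times(\Re^n)^k\to\Re_+$ such that $\nabla_w\Psi(v,w)$ exists and is locally Lipschitz in $(v,w)$.

These data do not depend on $F$. The merit function for $F$ is

$$f(v)=\Psi\big(v,F(p^1(v)),\dots,F(p^k(v))\big),\qquad v\in\Re^m .$$

The merit functions of the normal map, of its modification and of its smoothing in [20] are examples with $k=1$.

*Definition 2.* A reformulation is *admissible* if the following hold for every $F$:

- (A) the solution set of (1) is $\{p^1(v)\,|\,f(v)=0\}$;
- (B) $f$ is continuously differentiable on $\Re^m$;
- (C) if $F$ is a $P_0$-function on $\Re^n_+$, then $\nabla f(v)=0$ implies $f(v)=0$;
- (D) if $f(v^*)=0$ and the NCP is R-regular at $p^1(v^*)$, then $\|v-v^*\|^2\le Cf(v)$ near $v^*$.

Property (D) holds whenever $f=\frac12\|H\|^2$ with $H$ semismooth and all elements of $\partial_BH(v^*)$ nonsingular. Here $\partial_BH(v^*)$ is the set of limits of Jacobians $H'(v)$ as $v\to v^*$. Its convex hull is Clarke's generalized Jacobian $\partial H(v^*)$ [3].

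**THEOREM 1** *The least $k$ for which an admissible $k$-point reformulation exists is three if $n\ge2$, and two if $n=1$.*

A locally Lipschitz, directionally differentiable map $H$ is *semismooth* at $v$ if $H(v+h)-H(v)-Vh=o(\|h\|)$ for $V\in\partial H(v+h)$. It is *strongly semismooth* if this remainder is $O(\|h\|^2)$ [14, 17]. Both properties are preserved by composition [10, 14].

We call $g$ *flat* at $\bar v$ if $\|g(v)-g(v')\|=o(\|v-v'\|)$ as $v,v'\to\bar v$. Thus $g$ is strictly differentiable at $\bar v$ when it differs from a linear map by a flat one. A map that is strictly differentiable everywhere is $C^1$.

**LEMMA 1**

(i) *A positively homogeneous map with a locally Lipschitz derivative away from the origin is Lipschitz and strongly semismooth.*

(ii) *If a real function $g$ is locally Lipschitz, and is $C^1$ where $g\neq0$, then $g^2$ is $C^1$.*

(iii) *If $q$ is a locally Lipschitz map into $\Re^n_+$, then $F(q(v))-F'(q(\bar v))q(v)$ is flat at $\bar v$.*

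**Proof:** In (i) the derivative is bounded, and at the origin the remainder vanishes by Euler's identity. In (ii), $g^2$ is flat at each zero of $g$. Part (iii) follows from the continuity of $F'$. ■

The rest of the paper is arranged as follows. Section 2 constructs a three-point reformulation and proves (A) and (B). Sections 3 and 4 treat its level sets and its stationary points. Section 5 proves (D) and applies a damped Newton method. Section 6 gives the lower bounds and completes the proof of Theorem 1. Section 7 contains final remarks.

## 2. A Three-Point Reformulation

For $c\ge0$ with $c>0$ exactly when $a>0$, put $\varphi(a,b,c)=\phi_2(a,b)-\alpha cb_+$. Then $\phi_4(a,b)=\varphi(a,b,a_+)$. The two terms of $\varphi$ never have opposite signs, so

$$|\varphi(a,b,c)|\ge\max\{a_-,\,b_-,\,\alpha cb_+\},\qquad \varphi(a,b,c)=0\iff a,b\ge0,\ ab=0. \tag{2}$$

Fix a $C^\infty$ function $\chi:\Re\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$, vanishes outside $(-\frac14,\frac14)$, and has $|\chi'|\le16$. The function

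$$\lambda(t)=(1-t)\chi(t/4)+|t|\,[1-\chi(t/4)]$$

is smooth and positive. It equals $1-t$ for $|t|\le\frac12$ and $|t|$ for $|t|\ge1$. Define $\Lambda(r,s,u)=\Lambda_0(r,u)+\Lambda_1(r,s,u)$, where

$$\Lambda_0=|r|\,\lambda\Big(\frac u{|r|}\Big),\qquad \Lambda_1=(s-r)\,\chi\Big(\frac ur\Big)\chi\Big(\frac{8(s-r)}r\Big),$$

with $\Lambda_0(0,u)=|u|$ and $\Lambda_1=0$ for $r\le0$. Each of $\Lambda_0$ and $\Lambda_1$ is positively homogeneous and smooth away from the origin of its own variables. For $r\ge0$ we read off the following.

- (L1) $\Lambda_1=0$ unless $|u|<r/4$ and $|s-r|<r/32$. Also $\Lambda=|u|$ if $r\le|u|$.
- (L2) $C^{-1}(r+|u|)\le\Lambda\le C(r+|u|)$.
- (L3) $\Lambda=s-u$ if $|u|\le r/8$ and $|s-r|\le r/64$.
- (L4) $\partial_u\Lambda\le-1+16/32=-\frac12$ if $r>0$ and $|u|\le r/2$.

Let

$$\omega(u,d)=\{u^4+[(d^2-4u^2)_+]^2\}^{1/4}.$$

This function satisfies the hypothesis of Lemma 1(i), vanishes only at the origin, and equals $|u|$ if $|d|\le2|u|$. Let $L\ge1$ be a Lipschitz constant of both $\omega$ and $\Lambda$, and put $\varepsilon=1/(24L^2\sqrt n)$.

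Our variable is $v=(z,x,u)\in\Re^n\times\Re^n\times\Re$. Define

$$d=\|(x-z,\ z_-)\|,\qquad\mu=\varepsilon\,\omega(u,d),\qquad p_i=\sqrt{[(z_i)_+]^2+\mu^2}-\mu . \tag{3}$$

Then $0\le(z_i)_+-p_i\le\mu$, and $p_i>0$ exactly when $z_i>0$. With $\kappa=\|p-x\|$, the three points are

$$p^1=p,\qquad p^2=p+\kappa\mathbf 1,\qquad p^3=x+\kappa\mathbf 1 .$$

They lie in $\Re^n_+$, since $p^3\ge p\geq0$. Finally, define

$$T=F(p^1)-F(p^2)+F(p^3),\qquad E_i=\varphi(z_i,F_i(p),p_i),\qquad R_i=\phi_4(x_i,T_i),$$

$$r=\|(E,\ x-z)\|,\qquad s=\|R\|,\qquad f(v)=\tfrac12\Lambda(r,s,u)^2 . \tag{4}$$

We also write $\Lambda(v)$ for $\Lambda(r,s,u)$. By (2),

$$d\le r. \tag{5}$$

*Remark.* The residual $r$ behaves well at stationary points, but it has kinks where $\mu=0$. The residual $s$ has no kinks at its nonzero values, but it involves $F$ with a negative sign. We let $f$ depend on $s$ only where $|u|$ is small compared with $r$. There $f$ can be decreased by raising $u$ without moving any of the three points.

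Treating the smoothing parameter as a variable follows [16, 20], and the penalty term in $E$ comes from [2, 20]. The formula for $T$ is in the spirit of the extension operators of Hestenes [11] and Stein [19].

**LEMMA 2** *Formulas (3)–(4) define a three-point reformulation.*

**Proof:** The maps $p^j$ are Lipschitz. Replacing $F(p^j)$ by $w^j$ in (4) gives a locally Lipschitz function $\Psi(v,w)$. Direct computation gives

$$\tfrac12\partial_b(\varphi^2)=\phi_2\,\partial_b\phi_2+\alpha c(-\phi_2)_+-\alpha c\,b_+\partial_b\phi_2+\alpha^2c^2b_+ .$$

The functions $\phi_2\partial_b\phi_2$ and $b_+\partial_b\phi_2$ are positively homogeneous and locally Lipschitz off the origin, hence Lipschitz. So $\nabla_w(r^2)$ and $\nabla_w(s^2)$ are locally Lipschitz. On bounded sets they are $O(r)$ and $O(s)$, respectively.

Where $\rho:=r+|u|>0$, we have

$$\nabla_w\Psi=A\,\nabla_w(r^2/2)+B\,\nabla_w(s^2/2),\qquad A=\Lambda\,\partial_r\Lambda/r,\quad B=\Lambda\,\partial_s\Lambda/s .$$

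By (L1), we may take $A=0$ for $r\le|u|$, and $B=0$ unless $r/2\le s\le2r$. By homogeneity, $A$ and $B$ are bounded, with gradients $O(1/\rho)$ in $(r,s,u)$. Thus, on bounded sets, $\nabla_w\Psi$ is $O(\rho)$ and has uniformly bounded local Lipschitz constants on $\{\rho>0\}$. Since $\nabla_w\Psi=0$ where $\rho=0$, it is locally Lipschitz. ■

**THEOREM 2** *The zeros of $f$ are the points $(x^*,x^*,0)$ with $x^*$ a solution of (1), and $p=x^*$ at such a point. The maps $T$, $s^2$ and $f$ are continuously differentiable on $\Re^{2n+1}$.*

**Proof:** Let

$$N=\{v\,|\,u=d=0\}=\{(x,x,0)\,|\,x\ge0\}.$$

On $N$ we have $\mu=\kappa=0$, $p=x$, $E=R$ and $r=s$. By (L2) and (5), $f(v)=0$ if and only if $v\in N$ and $E=0$. The first statement now follows from (2).

Off $N$, the function $\mu$ is positive and $C^1$, because $d^2$ is $C^1$. Hence $p$ is $C^1$ off $N$, and $T$ is $C^1$ near each point with $\kappa\neq0$. At a point $\bar v=(\bar z,\bar x,\bar u)$ with $\kappa=0$, all three points equal $\bar x$. Since $p^1-p^2+p^3=x$, Lemma 1(iii) shows that $T-F'(\bar x)x$ is flat at $\bar v$. Therefore $T$ is $C^1$ everywhere, and

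$$T'(\bar v)=(0,\ F'(\bar x),\ 0)\qquad\text{if }\kappa(\bar v)=0. \tag{6}$$

Suppose that $v\notin N$ and $E_i\ne0$. Then either $F_i(p)\ne0$, or $z_i<0$ and $p_i$ vanishes near $v$. In both cases $E_i$ is $C^1$ near $v$. By Lemma 1(ii), $r^2$ is $C^1$ off $N$. The same argument shows that $s^2$ is $C^1$ everywhere.

By Lemma 1(ii), it remains to show that $\Lambda(v)$ is $C^1$ near each point where it is positive. If $r<|u|$, then $\Lambda=|u|$ nearby. So let $r>0$.

If $v\notin N$, then $r$ is $C^1$ nearby. Moreover, either $s>0$ and $s$ is $C^1$ nearby, or $s=0$ and $\Lambda_1$ vanishes nearby.

If $v\in N$, then $u=0$ and $s=r>0$. By (L3), $\Lambda=s-u$ near $v$, and this function is $C^1$. ■

## 3. Level Sets Conditions

**THEOREM 3** *Suppose that $F$ is monotone on $\Re^n_+$ and that $F(\hat x)>0$ for some $\hat x>0$. Then every level set $\{v\,|\,f(v)\le c\}$ is bounded.*

**Proof:** On a level set, $r$ and $u$ are bounded by (L2). Hence $d$ and $\mu$ are bounded by (5). By (2), $[F(p)]_-$ and $p^T[F(p)]_+$ are bounded as well. Monotonicity gives

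$$F(\hat x)^Tp\le p^T[F(p)]_++\hat x^T[F(p)]_-+\hat x^TF(\hat x),$$

so $p$ is bounded. Since $z_+\le p+\mu\mathbf 1$, and $z_-$ and $x-z$ are bounded, $v$ is bounded. ■

## 4. Stationary Point Conditions

**THEOREM 4** *If $\nabla f(v)=0$ and $F'(p(v))$ is a $P_0$-matrix, then $f(v)=0$. In particular, (C) holds.*

**Proof:** Let $f(v)>0$ and let $F'(p)$ be a $P_0$-matrix. We show that $\nabla f(v)\neq0$.

*Case 1: $|u|\le r/2$.* Then $r>0$. Keeping $p=p(v)$ fixed, define for $\nu\ge0$

$$z_i(\nu)=\begin{cases}\sqrt{p_i^2+2\nu p_i}&\text{if }z_i>0,\\ z_i&\text{if }z_i\le0.\end{cases}$$

Then $z(\mu)=z$, and the last formula in (3) gives $p$ when $(z,\mu)$ is replaced by $(z(\nu),\nu)$. Also $z(\nu)_-=z_-$ and $\|z(\nu)-z(\nu')\|\le\sqrt n\,|\nu-\nu'|$. For $t\ge0$, the map

$$\nu\mapsto\varepsilon\,\omega\big(u+t,\ \|(x-z(\nu),\ z_-)\|\big)$$

sends $[0,\infty)$ into itself and has Lipschitz constant at most $\varepsilon L\sqrt n\le\frac12$. Its fixed point $\nu_t$ satisfies $\nu_0=\mu$ and $|\nu_t-\mu|\le2\varepsilon Lt$.

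Put $v_t=(z(\nu_t),x,u+t)$. Then $\mu(v_t)=\nu_t$, and so $p(v_t)=p$. Thus $p^1,p^2,p^3$ and $s$ do not depend on $t$. Moreover,

$$\|z(\nu_t)-z\|\le2\varepsilon L\sqrt n\,t=t/(12L).$$

Since $\phi_2$ is 2-Lipschitz in its first argument, $|r(v_t)-r|\le3\|z(\nu_t)-z\|\le t/(4L)$. By (L4),

$$\Lambda(v_t)\le\Lambda(r,s,u+t)+t/4\le\Lambda(v)-t/4+o(t).$$

As $\|v_t-v\|\le2t$ and $\Lambda(v)>0$, we get $\nabla f(v)\ne0$.

*Case 2: $|u|>r/2$.* Near $v$ we have $\Lambda=\Lambda_0(r,u)$ by (L1), and $\mu=\varepsilon|u|>0$ by (5). If $\partial_r\Lambda_0=0$, which includes the case $r=0$, Euler's identity gives $\partial_uf=\Lambda_0^2/u\ne0$.

Suppose that $\partial_r\Lambda_0\ne0$ and $\nabla f(v)=0$. Then $r>0$ and $\nabla_{(z,x)}(r^2)=0$. Near $v$, the vector $E$ does not depend on $x$. Hence $x=z$, $E\ne0$ and $\nabla_z\|E\|^2=0$.

Each $p_i$ depends only on $(z_i,u)$, and $\delta_i:=\partial p_i/\partial z_i\ge0$. If $E_i\ne0$, then

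$$\nabla_zE_i=a_ie_i+b_i\nabla_z[F_i(p)].$$

Here $a_i$ and $b_i$ are the partial derivatives of $\phi_2$ at $(z_i,F_i(p))$ plus nonpositive terms coming from the penalty. Both partial derivatives of $\phi_2$ are negative where $\phi_2\ne0$, so $a_i,b_i<0$.

Put $g_i=b_iE_i$ if $E_i\neq0$, and $g_i=0$ otherwise. Since $F'(p)^T$ is a $P_0$-matrix and $g\ne0$, there is an $i$ with $g_i\ne0$ and $g_i(F'(p)^Tg)_i\ge0$ [8]. For this $i$,

$$g_i\,\frac{\partial}{\partial z_i}\frac{\|E\|^2}{2}=a_ib_iE_i^2+\delta_i\,g_i(F'(p)^Tg)_i>0,$$

a contradiction. ■

*Remark.* Nothing is required of $F'$ at $p^2$ or $p^3$.

## 5. Nonsingularity Conditions

We now write $f$ as half the squared norm of a square system. Let

$$\hat H(v)=(R,\ x-z,\ u)\in\Re^{2n+1}.$$

**LEMMA 3** *On each bounded set, $C^{-1}\|\hat H(v)\|\le\Lambda(v)\le C\|\hat H(v)\|$.*

**Proof:** Put $\Delta=|u|+d$. Then $\kappa\le\sqrt n\,\mu+2d\le C\Delta$. Also $\|p-x_+\|\le\kappa$ and

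$$\|T-F(p)\|=\|F(p^3)-F(p^2)\|\le C\kappa .$$

Hence $\|E-R\|\le C\Delta$. By (5), $\Delta\le|u|+r$. By (2), $\|x_-\|\le s$, and so $\Delta\le|u|+2\|x-z\|+s$. Thus $r+|u|$ and $s+\|x-z\|+|u|$ bound each other up to constant factors, and (L2) applies. ■

Define $H=\Lambda\hat H/\|\hat H\|$ where $\hat H\ne0$, and $H=0$ elsewhere. Then $f=\frac12\|H\|^2$.

**THEOREM 5** *The maps $\hat H$ and $H$ are semismooth on $\Re^{2n+1}$. They are strongly semismooth if $F'$ is locally Lipschitz.*

**Proof:** By Lemma 1(i), $\hat H$ and $\Lambda(v)$ are compositions of $F$ with strongly semismooth maps. On a bounded open set, with $C$ from Lemma 3, we have $H=\Theta(\hat H,\Lambda)$, where

$$\Theta(Y,t)=t\,\chi\Big(\frac t{8C\|Y\|}\Big)\frac Y{\|Y\|},\qquad\Theta(0,t)=0 .$$

The map $\Theta$ is positively homogeneous and smooth away from the origin. So Lemma 1(i) applies to it too. ■

**THEOREM 6** *Suppose that the NCP is R-regular at $x^*$, and let $v^*=(x^*,x^*,0)$. Then $\|v-v^*\|^2\le Cf(v)$ near $v^*$, and every $V\in\partial_BH(v^*)$ is nonsingular.*

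**Proof:** Let $M=F'(x^*)$. By (6) and the chain rule, every $U\in\partial\hat H(v^*)$ has the form

$$U=\begin{pmatrix}0&\operatorname{diag}(a)+\operatorname{diag}(b)M&0\\-I&I&0\\0&0&1\end{pmatrix},\qquad (a_i,b_i)\in\partial\phi_4(x_i^*,F_i(x^*)).$$

Here $a_i,b_i\le0$ and $a_i+b_i<0$, with $a_i=0$ on $\mathcal I$ and $b_i=0$ on $\mathcal K$ [2].

We argue as in [6]. If $\operatorname{diag}(a)h+\operatorname{diag}(b)Mh=0$, then $h_{\mathcal K}=0$, $(Mh)_{\mathcal I}=0$, and $h_i(Mh)_i\le0$ on $\mathcal J$. Now $(Mh)_{\mathcal J}$ is the Schur complement applied to $h_{\mathcal J}$, so R-regularity gives $h_{\mathcal J}=0$ and then $h_{\mathcal I}=0$. Thus $U$ is nonsingular. Clarke's inverse function theorem [3] gives $\|v-v^*\|\le C\|\hat H(v)\|$ near $v^*$, and Lemma 3 gives the first claim.

Let $V=\lim H'(v^\nu)$ with $v^\nu\to v^*$. If $v^\nu=v^*$ infinitely often, then $V=H'(v^*)$ is injective by the first claim. So assume that $t_\nu=\|v^\nu-v^*\|>0$.

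Near $v^\nu$, the function $\eta=\Lambda/\|\hat H\|$ is positive and $C^1$ by Theorem 2. Hence $\hat H=H/\eta$ is differentiable at $v^\nu$, and there

$$H'=\eta\hat H'+\hat H\,\nabla\eta^T .$$

Since $\Lambda$ and $\|\hat H\|$ are locally Lipschitz and comparable to $\|v-v^*\|$, we have $\nabla\eta(v^\nu)=O(1/t_\nu)$. Passing to a subsequence, we may assume that

$$\frac{v^\nu-v^*}{t_\nu}\to\xi,\quad \eta(v^\nu)\to\bar\eta>0,\quad t_\nu\nabla\eta(v^\nu)\to\zeta,\quad\hat H'(v^\nu)\to U\in\partial\hat H(v^*).$$

Semismoothness gives $\hat H(v^\nu)/t_\nu\to U\xi$ and $H(v^\nu)/t_\nu\to V\xi$. Therefore

$$V=U(\bar\eta I+\xi\zeta^T),\qquad V\xi=\bar\eta U\xi .$$

It follows that $\zeta^T\xi=0$, and so $\det V=\bar\eta^{\,2n+1}\det U\ne0$. ■

The unconstrained damped Newton method of [4], which was used in the experiments of [20], can now be applied to $H$ without change. Fix $\beta>0$, $\theta>2$ and $\sigma\in(0,\frac12)$.

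*Step 1.* Stop if $\nabla f(v)=0$. Otherwise choose $V\in\partial_BH(v)$ and solve $Vh=-H(v)$. If there is no solution, or if $\nabla f(v)^Th>-\beta\|h\|^\theta$, take $h=-\nabla f(v)$.

*Step 2.* Replace $v$ by $v+th$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ with $f(v+th)\le f(v)+\sigma t\nabla f(v)^Th$. Return to Step 1.

**COROLLARY 1** *Under the assumptions of Theorem 3, and from any starting point, the method either stops at a zero of $f$ or generates a bounded sequence whose accumulation points are zeros of $f$. If the NCP is R-regular at $p(v^*)$ for one accumulation point $v^*$, then the whole sequence converges to $v^*$ Q-superlinearly. The rate is Q-quadratic if, in addition, $F'$ is locally Lipschitz.*

**Proof:** Since $f$ is $C^1$, we have $\nabla f(v)=V^TH(v)$ for all $V\in\partial_BH(v)$. Hence a Newton direction has $\nabla f(v)^Th=-2f(v)$, and an accepted one has $\beta\|h\|^{\theta-1}\le\|\nabla f(v)\|$. The directions are therefore gradient related, and all accumulation points are stationary [1, Proposition 1.2.1]. Theorems 3 and 4 give the first statement.

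Near $v^*$, Theorems 5 and 6 show that $V^{-1}$ is bounded and that

$$v+h-v^*=-V^{-1}[H(v)-V(v-v^*)]=o(\|v-v^*\|).$$

The remainder is $O(\|v-v^*\|^2)$ in the strongly semismooth case. Also $\|h\|^2\le Cf(v)$ and $f(v+h)=o(f(v))$. So, close to $v^*$, the Newton direction and the unit step are both accepted. ■

## 6. One-Point and Two-Point Reformulations

Throughout this section $(p^1,p^2,\Psi)$ is an admissible two-point reformulation, and the notation of Sections 2–5 is no longer in force. A one-point reformulation is the special case in which $p^2=p^1$ and $\Psi$ does not depend on $w^2$. We often use the following fact: if $p^j_i$ vanishes at a point where it is differentiable, then its gradient vanishes there.

**LEMMA 4** *Let $\bar v\in\Re^m$ and $\bar w=(\bar w^1,\bar w^2)$, with $\bar w^1=\bar w^2$ if $p^1(\bar v)=p^2(\bar v)$. Put $g^j=\nabla_{w^j}\Psi(\bar v,\bar w)$.*

(i) *If $F(p^j(\bar v))=\bar w^j$ for $j=1,2$, then the function*
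$$f(v)-\Psi(v,\bar w)-\sum_j(g^j)^TF'(p^j(\bar v))\,p^j(v)$$
*is flat at $\bar v$.*

(ii) *If $p^1(\bar v)\ne p^2(\bar v)$ and $g^j\ne0$, then $p^j$ is differentiable at $\bar v$.*

(iii) *If $p^1(\bar v)=p^2(\bar v)$, then $g^1_lp^1+g^2_lp^2$ is strictly differentiable at $\bar v$ for each $l$.*

**Proof:** Put $w(v)=(F(p^1(v)),F(p^2(v)))$. Then

$$f(v)-\Psi(v,\bar w)=g(v)^T(w(v)-\bar w),\qquad g(v)=\int_0^1\nabla_w\Psi\big(v,\bar w+t(w(v)-\bar w)\big)\,dt .$$

The maps $g(v)-g(\bar v)$ and $w(v)-\bar w$ are locally Lipschitz and vanish at $\bar v$, so their inner product is flat there. Lemma 1(iii) now gives (i).

Apply (i) to two smooth maps that take the values $\bar w^j$ at $p^j(\bar v)$ and whose Jacobians there differ by $M^j$. By (B), the function $\sum_j(g^j)^TM^jp^j(v)$ is strictly differentiable at $\bar v$. In case (ii) the matrices $M^1,M^2$ can be chosen independently. In case (iii) we take $M^1=M^2=e_le_i^T$ for each $i$. ■

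For $y\ge0$, let $f^y$ be the merit function for $F^y(x)=x-y$. This map is a $P_0$-function. Its NCP has the unique solution $y$ and is R-regular there.

**LEMMA 5** *Let $y\ge0$ and $f^y(\bar v)=0$, so that $p^1(\bar v)=y$.*

(i) *For $y'\ge0$ near $y$, the function $f^{y'}$ has a zero $v'$ with $\|v'-\bar v\|\le C\|y'-y\|$.*

(ii) *If $y_i=0$ for some $i$, then $p^1_i$ is not differentiable at $\bar v$, and $p^2(\bar v)=y$.*

**Proof:** (i) Put $\delta=\|y'-y\|$. Since $\nabla_w\Psi$ is locally Lipschitz and vanishes at the zeros of $\Psi$, near $\bar v$ we have

$$|f^{y'}(v)-f^y(v)|\le C\delta(\|v-\bar v\|+\delta).$$

Let $v'$ minimize $f^{y'}$ over a fixed small closed ball around $\bar v$. Then $f^{y'}(v')\le f^{y'}(\bar v)\le C\delta^2$, and (D) gives

$$\|v'-\bar v\|^2\le Cf^y(v')\le C\delta(\|v'-\bar v\|+\delta).$$

Thus $\|v'-\bar v\|\le C\delta$. For small $\delta$, the point $v'$ is interior, hence stationary, and hence a zero by (C).

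(ii) Taking $y'=y+te_i$ with $t\downarrow0$ gives points $v'\to\bar v$ with $p^1_i(v')=t\ge\|v'-\bar v\|/C$. So $p^1_i$ is not differentiable at $\bar v$.

Suppose that $p^2(\bar v)\ne y$, and put $w^2=p^2(\bar v)-y$. Then $\Psi(\bar v,0,w^2)=0$. On the other hand, $\Psi(\bar v,-\mathbf 1,w^2)>0$ by (A), because $y$ cannot solve (1) when $F(y)=-\mathbf 1$. Hence $\nabla_{w^1}\Psi(\bar v,w^1,w^2)\ne0$ for some $w^1$. Lemma 4(ii) then makes $p^1$ differentiable at $\bar v$, a contradiction. ■

**THEOREM 7** *No one-point reformulation is admissible, for any $n\ge1$.*

**Proof:** Let $f^0(\bar v)=0$. By (A), $\Psi(\bar v,0)=0<\Psi(\bar v,-\mathbf 1)$. So $\nabla_w\Psi(\bar v,w)\ne0$ for some $w$. By Lemma 4(iii), $p^1$ is differentiable at $\bar v$. This contradicts Lemma 5(ii). ■

**THEOREM 8** *No two-point reformulation is admissible if $n\ge2$.*

**Proof:** We construct a $P_0$-function whose merit function has a stationary point that is not a zero. Write $q_j=p^j_1$ for the first component of $p^j$.

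*Step 1: the two points have weights of opposite signs.* Let $f^0(v^0)=0$. By Lemma 5, $p^1(v^0)=p^2(v^0)=0$. The function $w\mapsto\Psi(v^0,w,w)$ vanishes at $0$ and is positive at $-\mathbf 1$. So there are $w^0$ and $l$ for which the continuous functions

$$c_j(v)=\frac{\partial\Psi}{\partial w^j_l}(v,w^0,w^0),\qquad j=1,2,$$

satisfy $c_1(v^0)+c_2(v^0)\ne0$. By Lemma 4(iii), the function

$$\ell=c_1(v^0)q_1+c_2(v^0)q_2$$

is strictly differentiable at $v^0$.

Since $n\ge2$, the vector $te_1$ has a zero component. For small $t>0$, Lemma 5 therefore gives a point within distance $Ct$ of $v^0$ at which $q_1=q_2=t$. Hence $\nabla\ell(v^0)\ne0$, and $\ell$ changes sign near $v^0$. As $q_1,q_2\ge0$, this forces $c_1(v^0)c_2(v^0)<0$.

Choose an open neighborhood $O$ of $v^0$ on which $c_1$, $c_2$ and $c_1+c_2$ keep their signs, and at no point of which $\ell$ has a zero derivative. The latter is possible by strict differentiability. Let $\sigma_j$ be the sign of $c_j/(c_1+c_2)$ on $O$, so that $\sigma_1=-\sigma_2$.

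Let $v\in O$ satisfy $q_1(v)=q_2(v)=0$. Then $q_1$ and $q_2$ are not both differentiable at $v$, since otherwise $\nabla\ell(v)=0$. This has three consequences.

- (a) $p^1(v)=p^2(v)$. This follows from Lemma 4(ii) with $\bar w=(w^0,w^0)$.
- (b) If $\gamma_1q_1+\gamma_2q_2$ is differentiable at $v$, then $(\gamma_1,\gamma_2)$ is a multiple of $(c_1(v),c_2(v))$. Indeed, $c_1(v)q_1+c_2(v)q_2$ is differentiable at $v$ by (a) and Lemma 4(iii).
- (c) $q_1\ne q_2$ at points arbitrarily close to $v$. Otherwise (b) would apply to $(1,-1)$ and give $c_1(v)+c_2(v)=0$.

*Step 2: a value function.* By Lemma 5, we can fix $t>0$, $\bar x=te_2$ and a zero $v^1\in O$ of $f^{\bar x}$ with $p^1(v^1)=p^2(v^1)=\bar x$. Let $B\subset O$ be a closed ball centered at $v^1$ on which $\|v-v^1\|^2\le Cf^{\bar x}(v)$. Define

$$X=\{v\in B\,|\,p^1(v)=p^2(v)=\bar x\},\qquad \psi(\tau)=\min_{v\in X}\Psi(v,\tau e_2,\tau e_2).$$

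The function $\psi$ is locally Lipschitz and $\psi(0)=0$. For $\tau>0$ we have $\psi(\tau)>0$ by (A), since $\bar x$ does not solve (1) when $F(\bar x)=\tau e_2$. So $\psi'(\tau)$ exists and is positive for some arbitrarily small $\tau>0$.

As $\tau\to0$, the minimizers tend to $v^1$, because $\Psi(v,0,0)=f^{\bar x}(v)$ on $X$. Fix $\tau\in(0,t)$ such that $\psi'(\tau)>0$ and the set $S$ of minimizers lies in the interior of $B$.

Put $y=(t-\tau)e_2$. Then $f^y(v)=\Psi(v,\tau e_2,\tau e_2)$ on $X$. Define the continuous functions

$$\gamma_j(v)=\frac{\partial\Psi}{\partial w^j_2}\big(v,\ p^1(v)-y,\ p^2(v)-y\big).$$

For $v\in S$, the function $\tau'\mapsto\Psi(v,\tau'e_2,\tau'e_2)-\psi(\tau')$ has a minimum at $\tau$. Hence $\gamma_1(v)+\gamma_2(v)=\psi'(\tau)>0$. By Lemma 4(iii) and (b), it follows that $\sigma_j\gamma_j(v)>0$ for $j=1,2$. So $S$ lies in the open set

$$\Omega=\{v\in\operatorname{int}B\,|\,f^y(v)>0,\ \sigma_1\gamma_1(v)>0,\ \sigma_2\gamma_2(v)>0\}.$$

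*Step 3: a minimizer at which the two points differ.* Let $P=(p^1,p^2)$, and for $a^1,a^2\in\Re^n$ put

$$W(a^1,a^2)=\sum_{j=1}^2\Big\{\sum_{i\ne2}(a^j_i)^2+[(\sigma_ja^j_2)_+]^2\Big\}.$$

By (c), there is a sequence $\tilde v^\nu\in B$ tending to a point of $S$ with

$$\delta_\nu=|q_1(\tilde v^\nu)-q_2(\tilde v^\nu)|>0 .$$

Clearly $\delta_\nu\to0$. Let $\hat v^\nu$ minimize

$$f^y(v)+\delta_\nu^{-3}\,W\big(P(v)-P(\tilde v^\nu)\big)\qquad\text{over }v\in B. \tag{7}$$

The minimum is at most $f^y(\tilde v^\nu)$, which tends to $\psi(\tau)$. Hence $W(P(\hat v^\nu)-P(\tilde v^\nu))=O(\delta_\nu^3)$. In particular, $q_j(\hat v^\nu)-q_j(\tilde v^\nu)=O(\delta_\nu^{3/2})$, and so $q_1(\hat v^\nu)\ne q_2(\hat v^\nu)$ for large $\nu$.

Let $v$ be an accumulation point of $\{\hat v^\nu\}$. Then $f^y(v)\le\psi(\tau)$ and $W(P(v)-(\bar x,\bar x))=0$. Thus $q_1(v)=q_2(v)=0$, and $p^1(v)=p^2(v)$ by (a). Since $\sigma_1=-\sigma_2$, this common point is $\bar x$. Therefore $v\in S$.

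We can thus fix a large $\nu$ for which $\hat v=\hat v^\nu$ lies in $\Omega$ and the points $a^j=p^j(\hat v)$ have different first components. By Lemma 4(ii), both maps $p^j$ are differentiable at $\hat v$. The first-order condition for (7) is

$$\nabla f^y(\hat v)+\sum_j(p^j)'(\hat v)^Tb^j=0, \tag{8}$$

where $b^j$ is the gradient of the penalty term with respect to $p^j$. The form of $W$ gives $\sigma_jb^j_2\ge0$. Hence $b^j_2/\gamma_j(\hat v)\ge0$.

*Step 4: the $P_0$-function.* Choose smooth functions $\beta_j:\Re\to[0,1]$ with $\beta_j=1$ near $a^j_1$ and $\beta_j=0$ near $a^{3-j}_1$. Define

$$F(x)=x-y+\vartheta(x)e_2,\qquad\vartheta(x)=\sum_{j=1}^2\beta_j(x_1)\frac{(b^j)^T(x-a^j)}{\gamma_j(\hat v)} .$$

If $x$ and $x'$ differ in a component $i\ne2$, then $(x_i-x_i')(F_i(x)-F_i(x'))>0$. If they differ only in the second component, the same inequality holds with $i=2$, because $\partial\vartheta/\partial x_2\ge0$. So $F$ is a $P_0$-function, and even a $P$-function, on $\Re^n$.

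Since $\vartheta(a^j)=0$, the merit function $f$ for $F$ satisfies $f(\hat v)=f^y(\hat v)>0$. Since $\nabla\vartheta(a^j)=b^j/\gamma_j(\hat v)$, Lemma 4(i) shows that $\nabla f(\hat v)$ equals the left-hand side of (8). Thus $\nabla f(\hat v)=0$, which contradicts (C). ■

**Proof of Theorem 1:** Lemma 2 and Theorems 2, 4 and 6 give an admissible three-point reformulation for every $n$. Theorems 7 and 8 give the lower bounds.

For $n=1$, take $p^1=v_+$, $p^2=|v|$ and $\Psi=\frac12\phi_4(v,2w^1-w^2)^2$. The function $2F(v_+)-F(|v|)$ is a $C^1$ extension of $F$ from $\Re_+$, with derivative $F'(|v|)$. It is nondecreasing when $F$ is a $P_0$-function on $\Re_+$. So (A)–(D) follow from the properties of $\phi_4$ proved in [2]. ■

*Remark.* Fewer points suffice once a requirement is given up.

- The normal map uses one point and has (A) and (D).
- Freezing $\mu=1$ in (3) and taking $\frac12\|E\|^2$ as a function of $z$ uses one point. It has (A)–(C), by the arguments of Theorem 2 and of Case 2 in Theorem 4.
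- By Lemma 1(iii), $2F(x+\|x_-\|\mathbf 1)-F(x+2\|x_-\|\mathbf 1)$ is a $C^1$ extension of $F$. Combined with $\phi_4$, it uses two points and has (A), (B) and (D).

## 7. Final Remarks

We have shown that the differentiability of NCP-function merit functions and the feasibility of the normal map can be combined without losing the stationary point, level set or nonsingularity properties. Within Definition 1, the price for $n\ge2$ is exactly three evaluations of $F$.

Our nonsingularity result for $H$ concerns $\partial_BH$, which is what the Newton method uses, and not its convex hull. We have not tested the reformulation numerically, and we do not claim that it is faster than constrained or smoothing methods.

Two variants of the problem remain open. If (C) is required only for monotone $F$, then Theorem 7 still holds and three points still suffice, but our proof of Theorem 8 does not apply. That proof also does not cover a second point that may depend on the value of $F$ at the first.
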